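# A balancing principle for distance-regularized domain adaptation with analytic encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Target error bounds for distance-regularized domain adaptation contain the joint error of the learned representation, which cannot be estimated without target labels. We eliminate this term for deep encoders that are real analytic in inputs and weights and have bounded weights. Suppose that the source density is bounded, compactly supported, and bounded below near the support of the target. The target is otherwise arbitrary and may be singular. We prove that two models with source disagreement $\epsilon$ have target disagreement at most $C\epsilon^\theta$ plus their two domain distances in total variation. The constants are not explicit, but they are uniform over all measurable classifiers, and $\theta=1$ for encoders with surjective Jacobian. A balancing rule applied to exact minimizers therefore competes with every model of the architecture, without knowing $C$ or $\theta$ and without a monotonicity assumption. For a fixed classifier network, a suitable critic class gives a finite-sample version. The inequality fails for $C^\infty$ encoders, for ReLU encoders and for unbounded weights.

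## 1 Introduction

A common approach to unsupervised domain adaptation minimizes the source error plus $\alpha$ times a distance between the encoded source and target distributions [3]. It is justified by the bound of Ben-David et al. [2]. For an encoder $\phi$ and a classifier $g$, this bound reads

$$\varepsilon_T(g\circ\phi)\le \varepsilon_S(g\circ\phi)+d(\phi)+\lambda(\phi).\tag{1}$$

Training controls the source error $\varepsilon_S$ and the distance $d$. It does not see $\lambda(\phi)$, the smallest sum of source and target error attainable on top of $\phi$. This term can be large for the learned encoder although it vanishes for another encoder of the same architecture [4, 5].

Zellinger et al. [1] choose $\alpha$ by the balancing principle from inverse problems. They replace the unknown terms in Eq. (1) by their non-decreasing majorant along the regularization path. Their guarantee is thus informative when the learned encoders happen to have small $\lambda$. This leaves the underlying question open: *if some encoder of the architecture makes Eq. (1) small, can an accurate model be found without target labels?*

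We answer positively for every analytic architecture with bounded weights, such as networks built from tanh, sigmoid, softplus, GELU or softmax attention. The distance is total variation or a relaxation of it. The source must have a density which covers the region where the target lies. No density ratio needs to exist, and the classifiers may be arbitrary Borel functions. The reason is geometric. If two such models agree outside a set of small volume, then *every* point of disagreement in a given compact interior region is sent by one of the two encoders to a small set of exceptional values. A target that is aligned with the source cannot put much mass on these values.

We also give a balancing rule whose error terms are monotone by construction. It adapts to the unknown constants of the geometric theorem.

## 2 Summary of results

**Notation** Let $p_S,p_T$ be distributions on $\mathbb R^n$ and let $l_S,l_T$ be Borel labeling functions into a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. We assume no relation between $l_S$ and $l_T$. Put $\varepsilon_S(f,f'):=p_S(f\ne f')$ and $\varepsilon_S(f):=\varepsilon_S(f,l_S)$, and likewise for $T$. Lebesgue measure is denoted by $\operatorname{vol}$.

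**Learning setup** A *model* $f=g\circ\phi$ consists of an encoder $\phi:\mathbb R^n\to\mathbb R^m$ from a class $\Phi$ and a Borel classifier $g:\mathbb R^m\to\mathcal Y$ from a class $\mathcal G$. Fix $\gamma\ge1$ and a *critic class* $\mathcal V\ni\emptyset$ of Borel subsets of $\mathbb R^m$, and define

$$d(\phi):=\sup_{V\in\mathcal V}\big[p_T(\phi\in V)-\gamma\, p_S(\phi\in V)\big].\tag{2}$$

For $\gamma=1$ and all Borel sets, this is the total variation distance. Values $\gamma>1$ tolerate label shift, as in [6]. With hats denoting estimates, $f_\alpha=g_\alpha\circ\phi_\alpha$ is a minimizer of

$$\widehat\varepsilon_S(g\circ\phi)+\alpha\,\widehat d(\phi).\tag{3}$$

**Problem** We want to choose $\alpha$ without target labels so that $\varepsilon_T(f_\alpha)$ is small whenever *some* model has small source error, distance and target error. That model need not minimize Eq. (3) for any $\alpha$.

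**Approach** We balance against the rescaled optimal value of Eq. (3),

$$D(\alpha):=\widehat\varepsilon_S(f_\alpha)/\alpha+\widehat d(\phi_\alpha),$$

which is computable and always non-increasing.

> **Algorithm 1: Balancing against the optimal value**
>
> 1. For $\alpha_i:=2^{i-\ell}$, $i=1,\dots,\ell$, compute $f_i:=f_{\alpha_i}$ and $D_i:=D(\alpha_i)$.
> 2. Call $j$ *admissible* if $\widehat\varepsilon_T(f_j,f_i)\le 3D_i$ for all $i<j$.
> 3. Return $f_{\rm BP}:=f_j$ for the largest admissible $j$.

**Properties of Algorithm 1**

- For every architecture, it attains up to a factor 18 and sampling error each oracle inequality of the form in Eq. (6) that any label-free method attains (Theorem 1).
- For analytic encoders with bounded weights, and a target inside the region covered by a bounded source density, its guarantee contains no joint error of a learned encoder (Theorem 3).
- It needs no knowledge of the target labels, the sampling error or the constants in these guarantees.

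**Related work** The rule of [1] goes back to Lepskii [13]. The later aggregation method [12] assumes covariate shift and a bounded density ratio. Chuang et al. [7] proposed the largest target disagreement among aligned models as a proxy for the target error. They observed empirically that the encoder class matters much more than the classifier class. Definition 1 is a penalized form of their proxy, and we bound it independently of the classifiers.

The closest positive results concern special structures. Dong and Ma [8] treat sums of arbitrary functions of fixed coordinate blocks under a spectral gap. Chandrasekaran et al. [9] treat linear encoders whose classifiers have smooth boundaries. Aaronson et al. [10] require overlap on the joint span of two linear encoders. The transfer inequalities in [11] concern polynomials of low degree, and the bound in [6] needs separated classes and a connectedness condition. To our knowledge, no earlier result covers nonlinear learned encoders, arbitrary classifiers and arbitrary singular targets together.

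Several ideas in the proofs are borrowed. Theorem 1 follows the use of approximate variational inequalities and Lepskii's rule in inverse problems [14, 15]. Iterated flows and finitely generated modules of analytic vector fields are tools from the theory of singular Radon transforms [16, 17]. Lemma 1 is a Bautin ideal argument [18], and the estimate of near-critical values is in the spirit of [19]. The paths in Proposition 2 are the lightning bolts of approximation theory [24].

## 3 Preliminaries

**Sampling error bound** Throughout, $\eta\ge\alpha_1$ is a number such that, for all models,

$$|\widehat\varepsilon_S(f)-\varepsilon_S(f)|,\quad|\widehat d(\phi)-d(\phi)|,\quad|\widehat\varepsilon_T(f,f')-\varepsilon_T(f,f')|\ \le\ \eta.\tag{4}$$

The estimates are non-negative. After rounding they take finitely many values, so Eq. (3) has minimizers. In the *population case*, the estimates are the rounded true values, and $\eta$ can be made arbitrarily small.

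**Facts from analytic geometry** We use three published results.

**(F1)** For a compact box $Q$, the ring $\mathcal O(Q)$ of germs of real analytic functions along $Q$ is Noetherian [20].

**(F2)** *Definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$ [21]. It contains polynomials, the exponential function and analytic functions restricted to compact boxes, and it is closed under first-order definitions. Definable sets are finite unions of $C^1$ manifolds. Definable maps have definable sections, uniformly in parameters, and definable families have finite VC dimension [22]. In a definable family of subsets of a fixed ball, the members of dimension at most $j$ have uniformly bounded Hausdorff measure $\mathcal H^j$ [19].

**(F3)** If $|u^{(j)}|\ge c>0$ on an interval and $j\ge1$, then $\{|u|\le\kappa\}$ has measure at most $C_j(\kappa/c)^{1/j}$ in that interval [23].

A fixed ReLU or sigmoid network followed by an argmax is a definable family of classifiers, even with unbounded weights.

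## 4 Balancing without a monotonicity assumption

Subsection 4.1 reduces parameter choice to one quantity, for arbitrary architectures. Subsection 4.2 bounds this quantity for analytic encoders. The proofs are in the supplementary material.

### 4.1 Balancing against the ambiguity

Write $J_\alpha(f):=\varepsilon_S(f)/\alpha+d(\phi)$.

**Definition 1** (Ambiguity). *With the supremum over all pairs of models, let*

$$\tau(\alpha):=\sup_{f,f'}\big[\varepsilon_T(f,f')-J_\alpha(f)-J_\alpha(f')\big]_+.$$

The function $\tau$ is non-decreasing and does not involve $l_T$.

**Theorem 1.** *Let $\Phi$ and $\mathcal G$ be arbitrary and let $\alpha\in(0,1]$.*

*(a) Under Eq. (4), every model $f$ satisfies*

$$\varepsilon_T(f_{\rm BP})\le\varepsilon_T(f)+9\big(J_\alpha(f)+\tau(\alpha)+3\eta/\alpha\big).\tag{5}$$

*(b) Let $\widehat f$ be a random predictor whose law may depend on $p_S,l_S,p_T$ but not on $l_T$. Suppose that, for some $a,b\ge0$,*

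$$\mathbb E\,\varepsilon_T(\widehat f)\le a\,\varepsilon_T(f)+J_\alpha(f)+b\quad\text{for all models $f$ and all $l_T$.}\tag{6}$$

*Then $\tau(\alpha)\le2b$.*

Inequalities of the form in Eq. (6) are therefore attainable, up to constants, exactly when the ambiguity is small.

### 4.2 Analytic encoders

**Definition 2** (Analytic family). *The class $\Phi=\{\phi_w:w\in W\}$ is an analytic family if $W\subset\mathbb R^k$ is compact and $(w,x)\mapsto\phi_w(x)$ is real analytic on $\mathbb R^k\times\mathbb R^n$.*

Fix sets $K\subset O\subset B\subset\mathbb R^n$, where $K$ is compact, $O$ is open and $B$ is a closed ball. Our main result is the following.

**Theorem 2** (Covering of the disagreement set). *For every analytic family there are $C<\infty$ and $\theta\in(0,1]$, depending only on $\Phi,K,O,B$, with the following property. For all $\phi,\phi'\in\Phi$ and all Borel classifiers $g,g'$, there are Borel sets $V,V'\subset\mathbb R^m$ such that $f=g\circ\phi$ and $f'=g'\circ\phi'$ satisfy*

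$$K\cap\{f\ne f'\}\ \subset\ \phi^{-1}(V)\cup\phi'^{-1}(V'),\tag{7}$$

$$\operatorname{vol}\big(B\cap\phi^{-1}(V)\big)+\operatorname{vol}\big(B\cap\phi'^{-1}(V')\big)\le C\operatorname{vol}\big(O\cap\{f\ne f'\}\big)^\theta.\tag{8}$$

*Moreover:*

*(i) If $D_x\phi_w(x)$ has rank $m$ on $W\times B$, then one can take $\theta=1$.*

*(ii) If $g,g'$ range over a definable family, then $V,V'$ can be taken from one definable family $\mathcal V_0\ni\emptyset$.*

Eq. (7) has no exceptional null set, which is what allows singular targets. Condition (i) holds for tanh, sigmoid and softplus feed-forward networks with non-increasing widths and weight matrices in a compact set of full-rank matrices.

The proof walks alternately along the level sets of $\phi$ and $\phi'$, using volume-preserving flows. From most starting points, such a walk rarely changes the predicted label. Analyticity implies that walks started on the two level sets through a given point have overlapping laws after a bounded number of steps. This holds uniformly, however close to tangent the level sets are.

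**Generalization guarantee** Combining the two theorems gives the announced bound.

**Theorem 3.** *Let $\Phi$ be an analytic family and let $p_S,p_T$ be concentrated on $B$. Suppose that $p_S$ has a density bounded by $\Lambda$, and let $h$ be the volume of the part of $O$ where this density is below $1/\Lambda$. Let $\mathcal V$ consist of all Borel sets, or let $\mathcal G$ be definable and $\mathcal V=\mathcal V_0$. Then all models satisfy*

$$\varepsilon_T(f,f')\le C\big(\varepsilon_S(f,f')+h\big)^\theta+d(\phi)+d(\phi')+p_T(K^c),\tag{9}$$

*and, under Eq. (4),*

$$\varepsilon_T(f_{\rm BP})\le\inf_{f=g\circ\phi}\Big[\varepsilon_T(f)+9\,d(\phi)+C\big(\varepsilon_S(f)+h+\eta\big)^\theta\Big]+9\,p_T(K^c).\tag{10}$$

*Here $\theta$ is as in Theorem 2, and $C$ depends only on $\Phi,K,O,B,\Lambda,\gamma$.*

*In the definable case, take $N_0$ independent examples from each domain and $\alpha_1\le N_0^{-1/2}$. With probability at least $1-\delta$, the empirical estimates satisfy Eq. (4) with $\eta=C'\sqrt{\log(2/\delta)/N_0}$, where $C'$ does not depend on the distributions or the labeling functions.*

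If the target lies in $K$ and the source density is at least $1/\Lambda$ on $O$, then $h$ and $p_T(K^c)$ vanish. The term $h$ also allows disjoint supports, when the target lies in a hole of small volume. Without quantitative assumptions, we obtain the following.

**Corollary 1.** *Let $\Phi$ be an analytic family and let $\mathcal V$ consist of all Borel sets. Let $p_S$ have an almost everywhere positive density on $\mathbb R^n$, and let $p_T$ be any distribution. There is a function $e$, depending only on $\Phi,p_S,p_T,\gamma$, with $e(v)\to0$ as $v\to0$, such that under Eq. (4)*

$$\varepsilon_T(f_{\rm BP})\le\inf_{f=g\circ\phi}\big[\varepsilon_T(f)+9\,d(\phi)+e(\varepsilon_S(f)+\eta)\big].$$

## 5 Necessity of the assumptions

In this section, $d$ is the total variation distance and all Borel classifiers are allowed.

### 5.1 Assumptions on the encoders

**Proposition 1.** *Let $p_S$ be the standard Gaussian on $\mathbb R^2$ and $p_T$ the standard Gaussian on the axis $x_2=0$. Consider any of the following classes:*

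- *the $C^\infty$ family $x_1+e^{-1/w^2}\chi(x_2/w)$, $w\in[0,1]$, where $\chi:\mathbb R\to[0,1]$ is smooth, supported in $[-1,1]$, and $\chi(0)=1$;*
- *the ReLU family $x_1+(w-|x_2|)_+$, $w\in[0,1]$;*
- *the family $x_1+w_1\exp(-w_2^2x_2^2)$ with unbounded weights $w\in\mathbb R^2$.*

*For every $\zeta>0$ there are models with $\varepsilon_S(f,f')+d(\phi)+d(\phi')\le\zeta$ and $\varepsilon_T(f,f')=1$.*

*Proof.* Each class contains $\phi=x_1$ and encoders $\phi'=x_1+u(x_2)$ with $0\le u\le u(0)=:\delta$, for arbitrarily small $\delta>0$. Use the classifier $g(z)=\lfloor z/\delta\rfloor\bmod 2$ for both. The two models disagree everywhere on the axis.

We have $d(\phi)=0$. Also $d(\phi')\le\delta$, because $\phi'$ has law $N(\delta,1)$ on the target and a mixture of laws $N(a,1)$, $a\in[0,\delta]$, on the source. In the first two classes, $\varepsilon_S(f,f')\le p_S(|x_2|\le w)\le w$. In the third, $\varepsilon_S(f,f')\to0$ as $w_2\to\infty$ with $\delta$ fixed, by dominated convergence. ∎

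Now label by $f$ off the axis, and by either $f$ or $f'$ on it. The data have the same law in both cases, and covariate shift holds. In both cases, some model has $\varepsilon_T+\varepsilon_S+d\le\zeta$. Every method has expected target error at least $1/2$ in one of them.

**The exponent depends on the architecture** Take $\phi_w=(x_1-w)x_2^j$ with $j$ even and $w\in[0,\frac12]$, the classifier $\mathbb 1[z>0]$, and $K=[-1,1]^2$. The models with encoders $\phi_0$ and $\phi_w$ disagree on a volume $O(w)$ in $B$. They disagree at all points $(w/2,x_2)$ with $0<x_2\le1$. So Eq. (7) forces $V\cap(0,w/2]$ or $V'\cap[-w/2,0)$ to have measure at least $w/4$. On these intervals, the image of Lebesgue measure on $K$ under the respective encoder has density at least $w^{1/j-1}/(2j)$. The left side of Eq. (8) is thus at least $w^{1/j}/(8j)$, and $\theta\le1/j$.

### 5.2 Assumptions on the source

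Without any assumption on the source, only very special classes can be handled. For encoders $\phi,\phi'$ on a set $\mathcal X$, form the simple bipartite graph with edges $(\phi(x),\phi'(x))$, $x\in\mathcal X$. Let $L$ be the supremum of the lengths of paths in these graphs over all $\phi,\phi'\in\Phi$. Put $L=\infty$ if one of the graphs has a cycle.

**Proposition 2.** *Let $\mathcal X$ be countable and $\Phi$ finite. Let $C^*$ be the infimum of all $C$ such that, for all $p_S,l_S,p_T$ on $\mathcal X$, some random predictor independent of $l_T$ satisfies $\mathbb E\varepsilon_T(\widehat f)\le C(\varepsilon_T(f)+\varepsilon_S(f)+d(\phi))$ for all $f$ and $l_T$. Then*

$$\lfloor L/2\rfloor\le C^*\le2\lfloor L/2\rfloor+2.$$

Already the two coordinate projections on the four corners of a square give $C^*=\infty$.

## 6 Conclusion and future work

For analytic encoders with bounded weights, and targets within the region covered by the source density, source accuracy and alignment determine the target predictions up to a controlled error. This holds however rich the classifiers are. The joint error of the learned encoder then needs no assumption, and balancing chooses $\alpha$ without knowledge of the constants. It remains open to find explicit constants and critic classes for standard architectures.

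---

# Supplementary material

## A Guarantee for the balancing rule

*Proof of Theorem 1.* (a) If $\alpha<\alpha_1$, then $\eta/\alpha>1$ and the claim is trivial. Otherwise put $E:=J_\alpha(f)+\tau(\alpha)+3\eta/\alpha$, and let $\widehat J_\alpha$ be the estimated version of $J_\alpha$. By Eq. (4), $|\widehat J_\alpha-J_\alpha|\le2\eta/\alpha$. For $\alpha_i\le\alpha$ we have $\widehat J_\alpha(f_i)\le D_i$, so Definition 1 gives

$$\varepsilon_T(f_i,f)\le D_i+E-\eta.\tag{11}$$

Let $k$ be the largest index with $\alpha_k\le\alpha$. Then $\alpha_k>\alpha/2$, and hence $D_k\le\widehat J_{\alpha_k}(f)\le2\widehat J_\alpha(f)\le2E$. Let $j\le k$ be the smallest index with $D_j\le2E$. For $i<j$ we have $D_i>2E\ge D_j$. Eq. (11) and the triangle inequality yield

$$\widehat\varepsilon_T(f_j,f_i)\le D_i+D_j+2E\le3D_i.$$

So $j$ is admissible, and the returned index is at least $j$. It follows that $\varepsilon_T(f_{\rm BP},f_j)\le3D_j+\eta$. By Eq. (11), $\varepsilon_T(f_{\rm BP},f)\le4D_j+E\le9E$, which implies Eq. (5).

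(b) Taking $l_T=f$ in Eq. (6) gives $\mathbb E\varepsilon_T(\widehat f,f)\le J_\alpha(f)+b$ for every model $f$. Add this inequality for $f$ and $f'$, and use the triangle inequality. ∎

## B Two lemmas on analytic families

Fix a compact box $Q$ with $B$ in its interior. Positive constants $c,C$ depend only on the analytic maps under consideration, their parameter ranges and the fixed sets. They never depend on a particular parameter or point.

The first lemma handles weights near which an encoder degenerates.

**Lemma 1** (Normalization). *Let $(w,x)\mapsto\omega_w(x)$ be a vector-valued analytic map on $\mathbb R^k\times\mathbb R^n$. There are a compact box $P$, a map $(\pi,x)\mapsto\Omega_\pi(x)$ with components in $\mathcal O(P\times Q)$, and $b,C>0$ with the following property. For each $w\in W$ with $\omega_w\not\equiv0$, there are $\pi\in P$ and $M\in(0,C]$ such that $\omega_w=M\Omega_\pi$ on $Q$ and*

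$$\operatorname{vol}\{x\in B:|\Omega_\pi(x)|\le\kappa\}\le C\kappa^b\quad\text{for all }\kappa>0.\tag{12}$$

*Proof.* Let $W_0\supset W$ be a compact box and $\mathcal R:=\mathcal O(W_0\times Q)$. Consider the linear functionals $L$ that evaluate an $x$-derivative, of any order $\ge0$, of one component at one point of $Q$. The functions $w\mapsto L\omega_w$ generate an ideal $\mathfrak a$ of $\mathcal O(W_0)$. By (F1), finitely many of them generate it, say $\beta_j(w)=L_j\omega_w$ for $j\le J$.

The generators of a proper ideal of $\mathcal R$ have a common zero, since otherwise their sum of squares is a unit. So every maximal ideal $\mathfrak m$ of $\mathcal R$ is the ideal of a point $(w_0,x_0)$. Taylor's formula in $x$ at $x_0$, with integral remainder, shows that each component of $\omega$ lies in $\mathfrak a\mathcal R+\mathfrak m^i$ for every $i$. By Krull's intersection theorem, the intersection of these ideals over all $\mathfrak m$ and $i$ is $\mathfrak a\mathcal R$. Hence

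$$\omega_w(x)=\sum_j\beta_j(w)\,\Omega^j(w,x)$$

for maps $\Omega^j$ with components in $\mathcal R$.

Put $P:=W_0\times[-1,1]^J$ and $\Omega_{(w,u)}:=\sum_ju_j\Omega^j(w,\cdot)$. If $\omega_w\not\equiv0$, then $M:=|\beta(w)|>0$, and $\pi:=(w,\beta(w)/M)$ satisfies $\omega_w=M\Omega_\pi$. This $\pi$ lies in the compact set

$$P_1:=\Big\{\pi\in P:\sum_j(L_j\Omega_\pi)^2=1\Big\},$$

on which $\Omega_\pi\not\equiv0$. By analyticity, at each point of $P_1\times B$ some directional $x$-derivative of some order of some component of $\Omega$ is nonzero. It stays bounded away from zero on a neighborhood. Finitely many such neighborhoods cover $P_1\times B$. On each of them, (F3) and Fubini's theorem give a bound of the form in Eq. (12). If the order is zero, the sublevel set is empty there for small $\kappa$. ∎

For the second lemma, let $Z_1,\dots,Z_p$ be vector fields in $x$ with coefficients in $\mathcal O(P\times Q)$, where $P$ is any compact box. We suppress the parameter $\pi\in P$. Extend the list periodically by $Z_{j+p}=Z_j$. For a vector $t$ of any length $N$, define the composition of flows

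$$\Gamma_t:=e^{t_NZ_N}\circ\dots\circ e^{t_1Z_1}.$$

Fix a compact neighborhood $K'\subset O$ of $K$.

**Lemma 2** (Uniform overlap). *There are $N\in\mathbb N$ and $r,c_0>0$ such that the following holds for all $\pi\in P$.*

*(a) $\Gamma_s(K)\subset K'$ for $s\in[-c_0,c_0]^p$. The trajectories defining $\Gamma_t(y)$ stay in $O$ for $y\in K'$ and $t\in[-r,r]^N$.*

*(b) Let $\mathbf t$ be uniform on $[-r,r]^N$. For every $x\in K$ there is a probability measure $\nu_x$ such that*

$$\Pr\big(\Gamma_{\mathbf t}(\Gamma_s(x))\in\cdot\,\big)\ge c_0\,\nu_x\quad\text{for all }s\in[-c_0,c_0]^p.$$

*Proof.* **Step 1: A finite frame.** By (F1), the $\mathcal O(P\times Q)$-module generated by all brackets $[Z_{i_1},[\dots,[Z_{i_{a-1}},Z_{i_a}]]]$ is generated by finitely many of them. Call these $G_1,\dots,G_q$, with $G_i=Z_i$ for $i\le p$, and let $L_0$ be their largest length. Let $G$ be the $n\times q$ matrix with these columns. Then $[Z_i,G]=GC_i$, columnwise, for analytic $q\times q$ matrices $C_i$.

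A *block* consists of $pL_0$ consecutive flows. Put $N:=npL_0$. Choose $r$ so small that any $N+p$ flows with times in $[-r,r]$ stay in $K'$ when started in $K$, and in a fixed compact subset of $O$ when started in $K'$. This gives (a) for any $c_0\le r$.

Write $\Gamma^*Y:=(D\Gamma)^{-1}\,Y\circ\Gamma$ for the pullback. We have

$$\tfrac{d}{d\sigma}(e^{\sigma Z_i})^*G=(e^{\sigma Z_i})^*[Z_i,G]=\big((e^{\sigma Z_i})^*G\big)\,\big(C_i\circ e^{\sigma Z_i}\big).$$

Hence $(e^{\sigma Z_i})^*G=GA$, where $A$ solves $\dot A=A\,(C_i\circ e^{\sigma Z_i})$ with $A(0)=I$. Multiplying these solutions along the trajectory gives

$$(\Gamma_t^*G)(x)=G(x)A(t,x).\tag{13}$$

The matrices $A(t,x)$ are invertible and smooth in $(t,x,\pi)$. By compactness, they, their inverses and their derivatives of any fixed order are uniformly bounded. Let $a_j(t,x)\in\mathbb R^q$ be the column of $A((t_1,\dots,t_{j-1}),x)$ that belongs to $Z_j$. Then

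$$G(x)a_j(t,x)=(\Gamma^*_{(t_1,\dots,t_{j-1})}Z_j)(x),\qquad\partial_{t_j}\Gamma_t(x)=D\Gamma_t(x)\,G(x)\,a_j(t,x).\tag{14}$$

Let $R_x\subset\mathbb R^q$ be the row space of $G(x)$, and $\Pi$ the orthogonal projection onto it. We work with the vectors $\Pi a_j$, so that no lower bound on the singular values of $G(x)$ is needed.

**Step 2: One block reaches any given direction.** We claim that, for $y\in K'$ and every unit vector $\xi\in R_y$,

$$\max_{t\in[-r/2,r/2]^{pL_0}}\ \max_{j\le pL_0}|\xi\cdot a_j(t,y)|\ge c.\tag{15}$$

Each $G_i$ equals $[Z_{j_1},[\dots,Z_{j_a}]]$ for some $j_1<\dots<j_a\le pL_0$. Differentiating the first identity in Eq. (14) gives $G(y)\,\partial_{t_{j_1}}\cdots\partial_{t_{j_{a-1}}}a_{j_a}(0,y)=G_i(y)$. For $\xi\in R_y$, this implies

$$\xi\cdot\partial_{t_{j_1}}\cdots\partial_{t_{j_{a-1}}}a_{j_a}(0,y)=\xi_i,\qquad i=1,\dots,q.\tag{16}$$

The set of all $(\pi,y,\xi)\in P\times K'\times S^{q-1}$ that satisfy Eq. (16) is compact. The left side of Eq. (15) is continuous on this set. It is also positive, since otherwise Eq. (16) gives $\xi=0$. This proves Eq. (15).

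**Step 3: $n$ blocks reach all directions.** Fix $x\in K$. Suppose that times $t'$ for $i<\dim R_x$ blocks have been chosen, together with one vector $a_j$ from each block. Take a unit vector $\xi\in R_x$ orthogonal to these $i$ vectors, and put $y:=\Gamma_{t'}(x)$. By Eq. (13), the vector $A(t',x)^\top\xi$ lies in $R_y$, and its norm is at least $c$.

The vectors of the next block are $A(t',x)a_j(t'',y)$, where $t''$ denotes the times of that block. By Eq. (15), we can choose $t''$ and one of these vectors so that its inner product with $\xi$ has modulus at least $c$. This choice does not affect the earlier vectors.

Since $\dim R_x\le n$, we obtain $t^0\in[-r/2,r/2]^N$ and $\dim R_x$ *selected* indices $j$ such that the vectors $\Pi a_j(t^0,x)$ have determinant of modulus at least $c$ in $R_x$.

**Step 4: Absorbing the first move.** Apply Eq. (14) to $\Gamma_{(s,t)}=\Gamma_t\circ\Gamma_s$, which has $p+N$ times. Note that $a_{p+j}((0,t),x)=a_j(t,x)$. The determinant of the selected vectors stays bounded below on a ball of fixed radius $c_1\le r/2$ around $(0,t^0)$.

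On this ball, Cramer's rule expresses $\Pi a_1,\dots,\Pi a_p$ through the selected vectors, with coefficients of uniformly bounded $C^1$ norm. Since $G(x)=G(x)\Pi$, Eq. (14) yields an $N\times p$ matrix function $H(s,t)$ of uniformly bounded $C^1$ norm with

$$\partial_s\Gamma_{(s,t)}(x)+\partial_t\Gamma_{(s,t)}(x)\,H(s,t)=0.$$

If $R_x=\{0\}$, take $H=0$.

Let $\mathcal B$ be the ball of radius $c_1/2$ around $t^0$. Fix $s$ with $|s|$ below a small constant, and let $\Theta$ be the time-one map of the equation $\dot t(\sigma)=H(\sigma s,t(\sigma))\,s$. Then $\Theta$ maps $\mathcal B$ injectively into $[-r,r]^N$, with Jacobian at least $1/2$. The point $\Gamma_{(\sigma s,t(\sigma))}(x)$ does not depend on $\sigma$, so $\Gamma_{\Theta(t)}(\Gamma_s(x))=\Gamma_t(x)$. For every Borel set $F$, it follows that

$$\operatorname{vol}\{t\in[-r,r]^N:\Gamma_t(\Gamma_s(x))\in F\}\ge\tfrac12\operatorname{vol}\{t\in\mathcal B:\Gamma_t(x)\in F\}.$$

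This proves (b), with $\nu_x$ the law of $\Gamma_t(x)$ for $t$ uniform on $\mathcal B$. ∎

## C Covering of the disagreement set

*Proof of Theorem 2.* After enlarging $K$ within $O$, we may assume that $K$ and $K'$ are finite unions of boxes. Put $\epsilon:=\operatorname{vol}(O\cap\{f\ne f'\})$.

**Step 1: Volume-preserving flows along level sets.** Let $\rho$ be the maximal rank of $D\phi$ on $\mathbb R^n$. Choose $\rho$ components $\psi=(\psi_1,\dots,\psi_\rho)$ of $\phi$ such that $D\psi$ has rank $\rho$ somewhere. Choose $\psi'$ for $\phi'$ in the same way. There are finitely many possible index sets, so we may regard them as fixed.

Let $\omega$ be the vector of $\rho\times\rho$ minors of $D\psi$, so that $|\omega|$ is the coarea Jacobian of $\psi$. For $\rho=0$, we put $\omega=1$ and give $\mathbb R^0$ unit mass. Write $\omega=M\Omega_\pi$ by Lemma 1. For each set $I$ of $\rho+1$ input coordinates, define a vector field by its action on functions $u$:

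$$X_Iu:=\frac1M\det\frac{\partial(u,\psi_1,\dots,\psi_\rho)}{\partial x_I}.$$

These fields have three properties.

- Their nonzero coefficients are components of $\pm\Omega_\pi$. So they belong to a fixed family with coefficients in $\mathcal O(P\times Q)$.
- They are divergence free by the Piola identity. So their flows preserve volume.
- They annihilate every component of $\phi$, because all minors of $D\phi$ of order $\rho+1$ vanish. So their flows preserve $\phi$ and $f$.

For $\rho=n$, we use the zero field instead. Define fields $X'_I$ for $\phi'$ likewise. Apply Lemma 2 to the joint list of fields, with parameter $(\pi,\pi')$.

For $x\in K$, let the *plaque* $\mathcal P(x)$ be the set of points $\Gamma_s(x)$, where $s\in[-c_0,c_0]^p$ vanishes on all primed fields. Define $\mathcal P'(x)$ symmetrically. Then $\phi$ is constant on $\mathcal P(x)$, and $\phi'$ is constant on $\mathcal P'(x)$.

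**Step 2: Every disagreement puts a whole plaque into a small set.** Fix $t\in[-r,r]^N$. For $y\in K'$, let $y_0=y,y_1,\dots,y_N=\Gamma_t(y)$ be the points reached after each flow. Each flow preserves $f$ or $f'$. So if $f=f'$ at all these points, then $f(y_N)=f(y)$. Each map $y\mapsto y_j$ is injective, preserves volume and takes values in $O$. Hence

$$\operatorname{vol}\{y\in K':f(\Gamma_t(y))\ne f(y)\}\le(N+1)\epsilon.$$

Put $\Delta(y):=\Pr\big(f(\Gamma_{\mathbf t}(y))\ne f(y)\big)$. Let $U_0\subset K'$ be any Borel set with

$$\{\Delta\ge c_0/2\}\subset U_0\subset\{\Delta\ge c_0/4\},\tag{17}$$

and let $U:=U_0\cup(K'\cap\{f\ne f'\})$. Fubini's theorem and Markov's inequality give $\operatorname{vol}(U)\le C\epsilon$.

Let $x\in K$, and suppose there are points $y\in\mathcal P(x)\setminus U$ and $y'\in\mathcal P'(x)\setminus U$. Lemma 2(b) gives $\nu_x(f\ne f(y))<\frac12$ and $\nu_x(f\ne f(y'))<\frac12$. Thus $f(y)=f(y')$, and

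$$f(x)=f(y)=f(y')=f'(y')=f'(x).$$

So at every $x\in K$ with $f(x)\ne f'(x)$, one of the two plaques is contained in $U$. Define

$$V:=\{\psi(x):x\in K,\ \mathcal P(x)\subset U\}\subset\mathbb R^\rho,$$

and define $V'$ likewise. Regarded as cylinders in $\mathbb R^m$, these sets satisfy Eq. (7). It remains to prove Eq. (8), and by symmetry we treat only $V$.

**Step 3: The set $V$ is small.** Fix $\kappa\in(0,1]$. First consider points $x\in K$ with $|\Omega_\pi(x)|>\kappa$. At such a point, the normalized minor for some set $I_0$ of $\rho$ coordinates has modulus at least $c\kappa$. Restrict $s\mapsto\Gamma_s(x)$ to the $n-\rho$ fields $X_{I_0\cup\{j\}}$, $j\notin I_0$, and project onto the coordinates outside $I_0$.

The resulting map has bounded second derivatives. Its derivative at zero is diagonal, with entries of modulus at least $c\kappa$. By the inverse function theorem on a ball of radius proportional to $\kappa$, its image contains a ball of radius $c\kappa^2$. Therefore

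$$\mathcal H^{n-\rho}(\mathcal P(x))\ge c\kappa^{2n}.$$

This also holds for $\rho=n$, where the left side is one. The coarea formula gives

$$\int\mathcal H^{n-\rho}\big(U\cap\psi^{-1}(z)\big)\,dz=\int_U|\omega|\le CM\epsilon.$$

By Markov's inequality, the values in $V$ that come from such points have outer measure at most $CM\kappa^{-2n}\epsilon$.

The remaining points lie in $F:=\{x\in B:|\omega(x)|\le\kappa M\}$. The sets $F$ form a definable family with parameters $w$ and $\kappa M$. By (F2), there is a definable family of sets $\Sigma\subset F$ which $\psi$ maps bijectively onto $\psi(F)$. Then $\dim\Sigma\le\rho$, so $\mathcal H^\rho(\Sigma)\le C$. The area formula gives

$$\operatorname{vol}(\psi(F))\le\int_\Sigma|\omega|\,d\mathcal H^\rho\le CM\kappa.$$

If necessary, replace $V$ by a Borel superset of equal outer measure. We have shown that

$$\operatorname{vol}(V)\le CM\big(\kappa+\kappa^{-2n}\epsilon\big).\tag{18}$$

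**Step 4: The preimage of $V$ is small.** The sets $B\cap\psi^{-1}(z)\cap\{\omega\ne0\}$ form a definable family and have dimension at most $n-\rho$. By (F2), their measures $\mathcal H^{n-\rho}$ are uniformly bounded. Apply Eq. (12) on $\{|\Omega_\pi|\le\sqrt\kappa\}$ and the coarea formula on the complement. With Eq. (18), this gives

$$\operatorname{vol}\big(B\cap\psi^{-1}(V)\big)\le C\kappa^{b/2}+\frac{C\operatorname{vol}(V)}{M\sqrt\kappa}\le C\big(\kappa^{b/2}+\kappa^{1/2}+\kappa^{-2n-1/2}\epsilon\big).$$

The factor $M$, which can be arbitrarily small, has cancelled. For $0<\epsilon\le1$, the choice $\kappa=\epsilon^{1/(2n+1)}$ proves Eq. (8) with $\theta=\min\{b,1\}/(4n+2)$. For $\epsilon=0$, let $\kappa\to0$. For $\epsilon>1$, Eq. (8) is trivial.

**Step 5: Claims (i) and (ii).** In case (i), we have $\psi=\phi$, and $|\omega|\ge c$ on $W\times B$ by compactness. Since $M\le C$, also $|\Omega_\pi|\ge c$ on $B$. For a small constant $\kappa$, the sublevel sets in Steps 3 and 4 are empty, and only the term $C\epsilon$ remains.

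In case (ii), note that the flows are analytic in all variables on a neighborhood of their compact domains, and hence definable. So the sets $\{t\in[-r,r]^N:f(\Gamma_t(y))\ne f(y)\}$, indexed by $y$ and by all parameters, lie in a definable family. This family has finite VC dimension. By the Vapnik–Chervonenkis theorem, there is one finite list of times whose frequencies approximate the uniform probabilities of all its members within $c_0/8$.

Let $U_0$ be the set of $y\in K'$ whose frequency is at least $3c_0/8$. It satisfies Eq. (17). Now $U$, $V$ and $V'$ are given by fixed first-order formulas in $w,w',\pi,\pi'$ and the parameters of $g,g'$. In particular, they are Borel and need no enlargement in Step 3. The union of the resulting families over the finitely many index sets, together with $\emptyset$, is the required family $\mathcal V_0$. ∎

## D Generalization guarantees

*Proof of Theorem 3.* By Eq. (7) and Eq. (2),

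$$\varepsilon_T(f,f')\le p_T(K^c)+d(\phi)+d(\phi')+\gamma\big(p_S(\phi\in V)+p_S(\phi'\in V')\big).\tag{19}$$

The last bracket is at most $\Lambda$ times the left side of Eq. (8). Since $\operatorname{vol}(O\cap\{f\ne f'\})\le\Lambda\varepsilon_S(f,f')+h$, Eq. (9) follows with some constant $C_1\ge1$.

Fix a model $f$ and put $v:=\varepsilon_S(f)+\eta$. We may assume $v\le1$. Let $\alpha:=v^{1-\theta}/C_1\le1$. For all $u\ge0$ we have $u^\theta\le v^\theta+uv^{\theta-1}$, and so

$$C_1(u+h)^\theta\le u/\alpha+C_1(v^\theta+h^\theta).$$

The source disagreement of any two models is at most the sum of their source errors. Hence Eq. (9) gives $\tau(\alpha)\le C_1(v^\theta+h^\theta)+p_T(K^c)$. Moreover, $(\varepsilon_S(f)+3\eta)/\alpha\le3C_1v^\theta$. Inserting both bounds into Eq. (5) proves Eq. (10).

In the definable case, the sets $B\cap\phi^{-1}(V)$ with $V\in\mathcal V_0$ and the sets $B\cap\{f=y\}$ lie in definable families, so they form VC classes. The sets $\{f\ne f'\}$ and $\{f\ne l_S\}$ in $B$ are Boolean combinations of boundedly many of these sets and of the fixed sets $\{l_S=y\}$. Their VC dimensions are thus bounded independently of $l_S$. The uniform deviation bound for VC classes gives the stated $\eta$. ∎

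*Proof of Corollary 1.* Given $\zeta>0$, choose a closed ball $K$ with $p_S(K^c)\le\zeta$ and $p_T(K^c)\le\zeta$. Let $O$ be a larger open ball and $B$ its closure. On $B$, the finite measures $p_S$ and $\operatorname{vol}$ are mutually absolutely continuous. By Eq. (8), there is $u_0>0$ such that $\varepsilon_S(f,f')\le u_0$ implies

$$p_S\big(B\cap\phi^{-1}(V)\big)+p_S\big(B\cap\phi'^{-1}(V')\big)\le\zeta.$$

For such pairs, Eq. (19) gives $\varepsilon_T(f,f')\le d(\phi)+d(\phi')+(1+3\gamma)\zeta$. For all other pairs and $\alpha\le u_0$, we have $J_\alpha(f)+J_\alpha(f')>1$. Thus $\tau(\alpha)\le(1+3\gamma)\zeta$ for $\alpha\le u_0$. So $\tau(\alpha)\to0$ as $\alpha\to0$, uniformly in $l_S$ and $\mathcal G$. Now apply Eq. (5) with $\alpha=\min\{1,\sqrt{\varepsilon_S(f)+\eta}\}$. ∎

## E Arbitrary sources

*Proof of Proposition 2.* A pair of classifiers for $\phi,\phi'$ is a coloring of the vertices of their graph. The two models disagree exactly on the edges whose endpoints have different colors.

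*Lower bound.* Take a path $v_0,\dots,v_{2j}$ and choose one input for each of its edges. Let $p_S$ be uniform on the edges $v_{2i}v_{2i+1}$ and $p_T$ uniform on the edges $v_{2i+1}v_{2i+2}$, for $0\le i<j$. One encoder has distance $0$ and the other has distance $1/j$. Color $v_a$ by $\lfloor a/2\rfloor\bmod2$. The two models agree on the source, where we let them define $l_S$, and they disagree everywhere on the target. Taking $l_T=f$ and $l_T=f'$, the triangle inequality gives $1\le C/j$.

On a cycle, assign the edges alternately to source and target. Both distances vanish. Color the endpoints of one source edge by $1$ and all other vertices by $0$. The models agree on the source and have positive target disagreement. So no finite $C$ exists.

*Upper bound.* Let $j:=\lfloor L/2\rfloor<\infty$, so that every graph is a forest. Given two models, we can solve

$$a(\phi(x))+a'(\phi'(x))=\mathbb 1[f(x)\ne f'(x)]$$

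on each tree by proceeding from a root. The function $a$ changes by at most one along two consecutive edges. On each tree, we may add a constant to $a$ and subtract it from $a'$. We can therefore arrange $a\in[0,j]$, and then $a'\in[-j,1]$. Integration against $p_T-p_S$ gives

$$\varepsilon_T(f,f')\le\varepsilon_S(f,f')+(j+1)\big(d(\phi)+d(\phi')\big).$$

A minimizer $\widehat f$ of $\varepsilon_S+(j+1)d$ exists, because $\Phi$ is finite and each encoder has an optimal source classifier. For every model $f$, it satisfies

$$\varepsilon_T(\widehat f)\le\varepsilon_T(f)+2\varepsilon_S(f)+2(j+1)\,d(\phi).\qquad∎$$

## F Discussion of limitations

**Constants** The constants $C,\theta$ and the critic class $\mathcal V_0$ come from Noetherianity and compactness. They are not explicit, and $C$ may grow very fast with the input dimension. Algorithm 1 does not use $C$ or $\theta$.

**Samples and optimization** Total variation cannot be estimated uniformly from samples. For arbitrary Borel classifiers, Theorem 3 and Corollary 1 are therefore statements about the population case. The finite-sample guarantee needs definable classifiers and the critic class $\mathcal V_0$. As in [1], we assume global minimizers of the objective.

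**Distant targets** Eq. (10) is uninformative for targets far outside the source support. Proposition 2 shows that some restriction of this kind is unavoidable. The guarantee of [1] can still be informative there, if the learned encoders happen to have small joint error.
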